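# The Correspondence between DeLP and ASPIC⁺ under Dung's Semantics: Exact Conditions and Polynomial Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

García, Prakken and Simari state, for three notions of attack, that DeLP with grounded semantics agrees with ASPIC⁺ whenever all ASPIC⁺ arguments are minimal and consistent. We show that this fails for all three notions, and replace it by two theorems on finite ground programs.

The first theorem leaves the rules unchanged, drops minimality, and restricts ASPIC⁺ to its consistent arguments. It gives conditions on the facts and strict rules that ensure agreement under complete, grounded, preferred and stable semantics, for all defeasible rules and all monotone argument orderings. For DeLP's attack and for unrestricted rebut the conditions are also necessary. For restricted rebut, the condition is necessary when the facts and strict rules are joined with a renamed copy.

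The second theorem needs neither minimality nor consistency, but changes the rules. Theories of either formalism translate in polynomial time into theories on which the two formalisms coincide, with a bijection of extensions under all four semantics. The ordering must be decidable in exponential time and, in ASPIC⁺, may inspect only conclusions and defeasible-rule information.

## 1 Introduction

DeLP (García and Simari 2004) and ASPIC⁺ (Prakken 2010; Modgil and Prakken 2013) both build arguments from facts, strict rules and defeasible rules. An ASPIC⁺ argument is a derivation tree, whereas a DeLP argument is a minimal consistent set of defeasible rules with a conclusion.

García, Prakken and Simari (2019), henceforth GPS, compare the two formalisms after equipping DeLP with grounded semantics. They call a theory *simplified* if all its ASPIC⁺ arguments are minimal and consistent. Their main result (Proposition 26 in the arXiv version) states that, for simplified theories with coinciding orderings, an ASPIC⁺ argument is justified iff its DeLP counterpart is warranted. It is stated for rebut, unrestricted rebut (u-rebut) and DeLP's own attack (dlp-rebut).

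Our findings are as follows. First, this statement has counterexamples for each attack. For u-rebut and dlp-rebut the gap is also computational: DeLP warrant is NP-hard on simplified theories without preferences, where ASPIC⁺ justification is polynomial.

Second, we determine which facts and strict rules make the correspondence hold for all defeasible rules and all monotone orderings, such as weakest link. ASPIC⁺ is here restricted to consistent arguments, which need not be minimal. The answer (Theorem 8) is given in the table, whose terms are defined in Section 5.

| Attack | Grounded semantics | All four semantics |
|---|---|---|
| dlp-rebut | iff *pairwise* | iff *pairwise* |
| u-rebut | iff *reversible* | iff *inert* |
| rebut | if *reversible* | if *reversible* |

In the last row, "if" becomes "iff" for two disjoint copies of the facts and strict rules.

Third, if auxiliary atoms and priorities may be introduced, no assumption on the rules is needed. Theorem 12 gives polynomial-time translations in both directions for exponential-time orderings, subject in ASPIC⁺ to the restriction mentioned in the abstract.

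Sections 2 and 3 review earlier work and definitions. Section 4 contains the counterexamples, and Sections 5 and 6 prove the two theorems. Throughout, DeLP is evaluated with Dung's semantics. We make no claims about its original dialectical trees.

## 2 History

Parsons and Cohen (2018) compare the constructions of the two formalisms, and GPS supply the formal correspondence from which we start. A remark that survives as a comment in the LaTeX source of GPS already observes that a DeLP argument can have subarguments missing from its ASPIC⁺ counterpart. It notes that this may affect attacks and suggests that closure under transposition might help. Section 4 builds on that observation, and Section 5 shows that transposition does not suffice.

Minimality within ASPIC⁺ is studied by Modgil and Prakken (2013), Grooters and Prakken (2016), and Li, Cohen and Parsons (2017). The assumption that redundant material does not strengthen an argument comes from the first two of these works. Restrictions to consistent arguments appear in Wu and Podlaszewski (2015) and Prakken (2016). Heyninck and Straßer (2017) study attacks on several subconclusions jointly, which resemble the additional attacks of DeLP.

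Lehtonen, Wallner and Järvisalo (2022) and Lehtonen et al. (2024) rephrase ASPIC⁺ semantics in terms of sets of defeasible elements, an idea we also use. The latter paper proves that grounded acceptance is polynomial under last-link orderings. Section 6 uses the standard encoding of computations by formulas and succinct circuits (Cook 1971; Papadimitriou and Yannakakis 1986).

## 3 Formal Preliminaries

### 3.1 Abstract argumentation frameworks

A *framework* is a set of arguments with a defeat relation. A set $E$ *defends* $X$ if it defeats every defeater of $X$. It is *admissible* if it is conflict-free and defends its members, and *complete* if it also contains everything it defends. The *grounded* extension is the least complete one, and the *preferred* extensions are the maximal ones. A *stable* extension is a complete one that defeats all outsiders. These are our four semantics.

We use three facts from Dung (1995). The set defended by an admissible set is an admissible superset of it. Every admissible set lies in a preferred extension. In a finite framework, iterating defence from $\emptyset$ yields the grounded extension.

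A *complete labelling* is a map $\lambda$ into $\{0,\frac12,1\}$ with
$$\lambda(X)=1-\max\{\lambda(Y): Y\text{ defeats }X\},\qquad \max\emptyset=0 .$$
The map $\lambda\mapsto\lambda^{-1}(1)$ is a bijection onto the complete extensions. The label $0$ marks the arguments that the extension defeats, so stable extensions are those without label $\frac12$ (Caminada and Gabbay 2009).

### 3.2 ASPIC⁺ and DeLP

A *theory*, or *program*, consists of a finite set $\Pi$ of facts and strict rules ($\to$) and a finite set $\Delta$ of defeasible rules ($\Rightarrow$), all over ground literals. A defeasible rule with empty body is a *presumption*. The complement of $l$ is $-l$.

For a set $W$ of literals, $Cl(W)$ is the closure of $W$ and the facts under the strict rules. For $R\subseteq\Delta$, $Cn(R)$ is the closure of the facts under the strict rules and $R$. We call $W$, respectively $R$, *consistent* if its closure has no complementary pair. A literal is consistent if its singleton is. We assume that $\emptyset$ is consistent. Two literals *disagree* if together they are inconsistent.

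**Definition 1 [Arguments].** An *ASPIC⁺ argument* is a finite derivation tree built from the facts and rules. Its subarguments are its subtrees.

A *DeLP argument* is a pair $\langle R,p\rangle$ where $R$ is consistent and minimal with $p\in Cn(R)$. Its subarguments are the DeLP arguments $\langle R',q\rangle$ with $R'\subseteq R$.

We write $c(X)$ for the conclusion of an argument $X$ and $\rho(X)$ for its set of defeasible rules. An ASPIC⁺ argument *ends with* $r\in\Delta$ if $r$ is its top rule. A DeLP argument $\langle R,p\rangle$ ends with $r$ if $r\in R$ has head $p$. By minimality there is at most one such $r$.

An ASPIC⁺ argument $A$ is *consistent* if $\rho(A)$ is. Put $\delta(A)=\langle\rho(A),c(A)\rangle$. A theory is *simplified* if $\delta(A)$ is a DeLP argument for every $A$. Orderings on the two sides *coincide* if $A\prec B$ iff $\delta(A)\prec\delta(B)$.

**Definition 2 [Attack and defeat].** Two literals *conflict* if they are complementary (for rebut and u-rebut) or disagree (for dlp-rebut). An argument $X$ *directly attacks* $Y$ if $c(X)$ conflicts with $c(Y)$ and, in addition:

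- for rebut, $Y$ ends with a defeasible rule;
- for u-rebut, $\rho(Y)\neq\emptyset$.

Given an asymmetric ordering $\prec$, $X$ *defeats* $Y$ if $X$ directly attacks a subargument $Y'$ of $Y$ with $X\not\prec Y'$.

On the DeLP side, these are the a-rebut, ua-rebut and rebut of GPS. Let $F_D$ be the framework of DeLP arguments and $F_A$ that of the consistent ASPIC⁺ arguments. For a simplified theory, $F_A$ is the whole ASPIC⁺ framework. A member of the grounded extension, and its conclusion, is called *warranted* in DeLP and *justified* in ASPIC⁺.

**Definition 3 [Monotone orderings].** An ordering is *monotone* if it compares arguments through an asymmetric relation on their rule sets such that $R\prec T$, $R\subseteq R'$ and $T'\subseteq T$ imply $R'\prec T'$.

The empty ordering is monotone. So is the (elitist) *weakest-link* ordering of a strict partial order $<$ on $\Delta$, in which $R\prec T$ iff some rule of $R$ is below every rule of $T$.

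**Definition 4 [Correspondence].** $F_A$ and $F_D$ *correspond* under a semantics if there is a bijection $E\mapsto E'$ between their extensions such that $E$ and $E'$ have the same conclusions, and $A\in E$ iff $\delta(A)\in E'$ whenever $\delta(A)$ is a DeLP argument.

**Lemma 1.** The following hold in both $F_A$ and $F_D$.

1. If $R$ is consistent and $q\in Cn(R)$, there is an argument $X$ for $q$ with $\rho(X)\subseteq R$.
2. For every $r\in\rho(X)$, some subargument of $X$ ends with $r$. Moreover, $Cn(\rho(X))=Cl(H)$, where $H$ is the set of heads of $\rho(X)$.
3. A defeater of a subargument of $X$ defeats $X$. Hence complete extensions are closed under subarguments.

*Proof.* For (1), take a derivation tree or a minimal subset of $R$ deriving $q$. Item (3) follows from transitivity of the subargument relation.

The first part of (2) is immediate for trees. For a DeLP argument $\langle R,p\rangle$ and $r\in R$ with head $h$, minimality gives $h\in Cn(R)\setminus Cn(R\setminus\{r\})$. So every minimal subset of $R$ deriving $h$ contains $r$.

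In both cases $H\subseteq Cn(\rho(X))$, and $Cl(H)$ is closed under $\rho(X)$. This gives the equality. ∎

## 4 Comparing the Subargument Relations

Proposition 25 of GPS transfers attacks from DeLP to ASPIC⁺. Its proof treats the attacked DeLP subargument as a subtree of the matching ASPIC⁺ argument. This can fail in two ways.

**Example 2 (u-rebut and dlp-rebut).** Let
$$\Pi=\{a,b\to e\},\qquad \Delta=\{\Rightarrow a;\ \Rightarrow b;\ \Rightarrow\neg e;\ a,b\Rightarrow g\},$$
with the empty ordering. There is one ASPIC⁺ argument for each of $a,b,e,\neg e,g$, and the theory is simplified.

The tree for $g$ does not contain $e$. It is unattacked, so $g$ is justified. The DeLP argument for $g$, however, has the argument for $e$ as a subargument, and is therefore defeated by the argument for $\neg e$. The arguments for $e$ and $\neg e$ defeat each other and have no other defeaters. So $g$ is not warranted.

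**Example 3 (rebut).** Let
$$\Pi=\{a\to d;\ b\to d;\ e\to\neg q\},\qquad \Delta=\{\Rightarrow a;\ \Rightarrow b;\ \Rightarrow e;\ d\Rightarrow q;\ a,b,q\Rightarrow g\}.$$
Use weakest link, with $\Rightarrow a$ and $\Rightarrow e$ below the other three rules. There are two trees for $q$, through $a$ and through $b$. They yield two trees for $g$ with the same minimal rule set, and the theory is simplified.

The argument for $\neg q$ is unattacked. It defeats the argument for $q$ through $a$, but is weaker than the one through $b$. Thus one tree for $g$ is undefeated, and $g$ is justified. The unique DeLP argument for $g$ contains both arguments for $q$, so $g$ is not warranted.

The following result shows that the discrepancy is not merely notational.

**Proposition 4.** With the empty ordering, deciding whether a literal is warranted is NP-hard for each attack. For u-rebut and dlp-rebut this holds on simplified theories.

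*Proof.* Take a CNF formula with clauses $\gamma_1,\dots,\gamma_m$. For each occurrence of a literal $l$ in $\gamma_j$, introduce the rules $\Rightarrow o_{j,l}$ and $o_{j,l}\Rightarrow d_j$. Add $d_1,\dots,d_m\Rightarrow g$ and $\Rightarrow\neg e$. For every two complementary occurrences, add $o_{j,l},o_{k,-l}\to e$.

Every argument is consistent, and arguments for the same literal have equally many defeasible rules. So the theory is simplified. An argument for $g$ selects one literal from each clause, and it has a subargument for $e$ iff two selected literals are complementary.

Under u-rebut and dlp-rebut, the only conflict between conclusions is between $e$ and $\neg e$. The argument for $\neg e$ and the arguments for $e$ defeat each other and have no other defeaters, so no argument for $e$ is warranted. Hence $g$ is warranted iff some selection has no complementary pair, that is, iff the formula is satisfiable.

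For rebut, make $\neg e$ a fact. There are then no attacks, and $g$ has a DeLP argument iff the formula is satisfiable. ∎

By the result of Lehtonen et al. (2024), it follows that no polynomial-time translation into last-link or preference-free ASPIC⁺ with rebut preserves warrant, unless P = NP.

## 5 Correspondence Results for Unchanged Rules

### 5.1 Conditions on the strict knowledge

**Definition 5.** Let $W$ range over consistent sets of literals, $l$ over consistent literals, and $q$ over $Cl(W)$. Then $\Pi$ is:

- *pairwise* if, whenever $l$ disagrees with $q$, it disagrees with a member of $W$;
- *reversible* if, whenever $l=-q$, we have $-w\in Cl(\{l\})$ for some $w\in W$;
- *inert* if, whenever $l=-q$, we have $q\in W$.

Inert implies reversible. If every strict rule has one antecedent, as in a taxonomy, then $\Pi$ is pairwise. If these rules are also closed under transposition, then $\Pi$ is reversible.

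The *weak condition* for an attack is "pairwise" for dlp-rebut and "reversible" for the other two. In each case it says:

> If $l$ conflicts with a literal of $Cl(W)$, then some literal of $Cl(\{l\})$ conflicts with a member of $W$.

For dlp-rebut this is a correct restatement, because $l$ disagrees with whatever one of its strict consequences disagrees with.

The *strong condition* is "pairwise" for dlp-rebut, "inert" for u-rebut, and "reversible" for rebut. It implies the weak condition.

### 5.2 Sufficiency

Fix a monotone ordering, and let $F$ be either $F_A$ or $F_D$. Say that consistent rule sets $R$ and $T$ *conflict* if a literal of $Cn(R)$ conflicts with a literal of $Cn(T)$. No consistent set conflicts with itself.

**Lemma 5.** The weak condition implies (P), and the strong condition implies (Q).

- **(P)** If a consistent $T$ conflicts with $\rho(X)$, then some argument $Y$ with $\rho(Y)\subseteq T$ directly attacks a subargument of $X$.
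- **(Q)** If $E$ is complete, $Z\in E$, and $\rho(Y)$ conflicts with $\rho(Z)$, then $E$ defeats $Y$.

*Proof.* For (P), let $l\in Cn(T)$ conflict with a literal of $Cn(\rho(X))$. By Lemma 1(2) and the weak condition, some $l'\in Cl(\{l\})\subseteq Cn(T)$ conflicts with the head of a rule $r\in\rho(X)$. Take an argument $Y$ for $l'$ with $\rho(Y)\subseteq T$. It directly attacks a subargument of $X$ ending with $r$.

For (Q), we find subarguments $Y'$ of $Y$ and $Z'$ of $Z$, and arguments $Y^+$ and $Z^+$, with the following properties:

- $Y^+$ directly attacks $Z'$;
- $\rho(Y^+)\subseteq\rho(Y')$;
- every defeater of $Y^+$ defeats $Y'$;
- the same three statements hold with $Y$ and $Z$ exchanged.

For dlp-rebut and u-rebut, apply the strong condition first to the heads of $\rho(Y)$ and then to those of $\rho(Z)$. This gives conflicting heads $h$ of $\rho(Y)$ and $k$ of $\rho(Z)$. Let $Y'=Y^+$ and $Z'=Z^+$ be subarguments ending with the respective rules.

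For rebut, reversibility gives a head $h$ of $\rho(Y)$ with $-h\in Cn(\rho(Z))$. A second application gives a head $k$ of $\rho(Z)$ with $-k\in Cl(\{h\})$. A third, with $W=\{h\}$ and $l=k$, gives $-h\in Cl(\{k\})$. Let $Y'$ and $Z'$ end with the respective rules.

In $F_D$, let $Y^+$ be a subargument of $Y'$ for $-k$. In $F_A$, let $Y^+$ derive $-k$ from copies of $Y'$ by facts and strict rules, so that it can be rebutted only inside $Y'$. Define $Z^+$ symmetrically.

In all cases $Z'\in E$, and hence $Z^+\in E$. If $\rho(Z')\not\prec\rho(Y')$, then $Z^+$ defeats $Y$ by monotonicity. Otherwise $\rho(Y')\not\prec\rho(Z')$, so $Y^+$ defeats $Z'$. Then $E$ defeats $Y^+$, and therefore $Y$. ∎

We compare both formalisms with a third framework $F_0$. Its arguments are the consistent subsets of $\Delta$, and $T$ defeats $R$ iff they conflict and $T\not\prec R$. Monotonicity and asymmetry give three facts.

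- **(i)** If $Y$ defeats $X$ in $F$, then $\rho(Y)$ defeats $\rho(X)$ in $F_0$.
- **(ii)** A defeater of $R$ defeats every consistent superset of $R$. So the family defended by any family is closed under subsets.
- **(iii)** An admissible family defeats every $T$ that conflicts with one of its members $R$. Indeed, either $R$ defeats $T$, or $T$ defeats $R$ and must be defeated in turn.

For a family $\mathcal E$ of consistent rule sets, put $\mathcal E^F=\{X:\rho(X)\in\mathcal E\}$.

**Lemma 6.** Assume (P).

1. If $\mathcal E$ is admissible and closed under subsets, then $\mathcal E^F$ defeats $X$ iff $\rho(X)$ conflicts with a member of $\mathcal E$.
2. If $\mathcal E$ is complete, so is $\mathcal E^F$. Its set of conclusions is $L=\bigcup_{R\in\mathcal E}Cn(R)$, and $\mathcal E$ consists of the consistent $R$ with $Cn(R)\subseteq L$. Moreover, $\mathcal E^F$ is stable iff $\mathcal E$ is.
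3. If $\mathcal G$ is the grounded extension of $F_0$, then $\mathcal G^F$ is that of $F$.
4. If (Q) holds, every complete extension of $F$ is $\mathcal E^F$ for a complete $\mathcal E$.

*Proof.* (1) "Only if" follows from (i). Conversely, among the subarguments of $X$ whose rule sets conflict with a member of $\mathcal E$, choose $X'$ with fewest defeasible rules. By (iii), some $R\in\mathcal E$ defeats $\rho(X')$.

By (P), some $Y$ with $\rho(Y)\subseteq R$ directly attacks a subargument $X''$ of $X'$. Since $\rho(X'')$ conflicts with $R$, the choice of $X'$ gives $\rho(X'')=\rho(X')$. Monotonicity yields $Y\not\prec X''$. So $Y\in\mathcal E^F$ defeats $X$.

(2) By (i), (ii) and item (1), $\mathcal E^F$ is admissible. Suppose that it defends $X$. We show $\rho(X)\in\mathcal E$ by induction on $|\rho(X)|$. Let $T$ defeat $\rho(X)$. By (P), some $Y$ with $\rho(Y)\subseteq T$ directly attacks a subargument $X'$ of $X$.

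- If $Y\not\prec X'$, then $Y$ defeats $X$, so $\mathcal E^F$ defeats $Y$. Hence $T$ conflicts with a member of $\mathcal E$.
- If $Y\prec X'$, then $T\prec\rho(X')$. As $T\not\prec\rho(X)$, we have $\rho(X')\subsetneq\rho(X)$. The argument $X'$ is also defended, so $\rho(X')\in\mathcal E$ by induction. And $T$ conflicts with $\rho(X')$.

In both cases $\mathcal E$ defeats $T$ by (iii). Thus $\mathcal E$ defends $\rho(X)$ and contains it. So $\mathcal E^F$ is complete.

Its conclusions form $L$ by Lemma 1(1). If $Cn(R)\subseteq L$, every defeater of $R$ conflicts with a member of $\mathcal E$, so $R\in\mathcal E$ by (iii).

If $\mathcal E$ is stable, so is $\mathcal E^F$ by item (1). Conversely, let $\mathcal E^F$ be stable and let $R\notin\mathcal E$ be consistent. Choose $q\in Cn(R)\setminus L$ and an argument $X$ for $q$ with $\rho(X)\subseteq R$. Then $X\notin\mathcal E^F$, so $\mathcal E^F$ defeats $X$. By (i) and (ii), $\mathcal E$ defeats $R$.

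(3) Let $G$ be the grounded extension of $F$. By item (2), $G\subseteq\mathcal G^F$. Let $\mathcal G_0=\emptyset$, and let $\mathcal G_{n+1}$ be the family defended by $\mathcal G_n$. These families are admissible and closed under subsets.

Suppose that $\mathcal G_n^F\subseteq G$ and $\rho(X)\in\mathcal G_{n+1}$. If $Y$ defeats $X$, then $\mathcal G_n$ defeats $\rho(Y)$ by (i), so $G$ defeats $Y$ by item (1). Hence $X\in G$. By induction, $\mathcal G^F\subseteq G$.

(4) Let $E$ be complete and put $\mathcal E_1=\{\rho(Z):Z\in E\}$. By (Q), $\mathcal E_1$ is conflict-free. If $T$ defeats a member of $\mathcal E_1$, Lemma 1(1) gives $Y$ such that $\rho(Y)\subseteq T$ and $\rho(Y)$ conflicts with that member. By (Q), (i) and (ii), $\mathcal E_1$ defeats $T$. So $\mathcal E_1$ is admissible.

Let $\mathcal E$ be the family that $\mathcal E_1$ defends. It is admissible and closed under subsets, and $E\subseteq\mathcal E^F$. If $X\in\mathcal E^F$ and $Y$ defeats $X$, then $\mathcal E_1$ defeats $\rho(Y)$, so $E$ defeats $Y$ by (Q). Hence $\mathcal E^F=E$.

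Finally, let $R\in\mathcal E$ defeat $T$. Choose $Z$ such that $\rho(Z)\subseteq R$ and $\rho(Z)$ conflicts with $T$. Then $Z\in E$, so $\mathcal E_1$ defeats $T$ by (iii). Thus $\mathcal E$ and $\mathcal E_1$ defeat the same sets and defend the same sets. So $\mathcal E$ is complete. ∎

### 5.3 Necessity

**Lemma 7.** In each of the following cases there are a finite $\Delta$ and a weakest-link ordering with the stated behaviour.

1. Under u-rebut or dlp-rebut, if $\Pi$ violates the weak condition, some literal is warranted but not justified.
2. Under u-rebut, if $\Pi$ is not inert, some preferred extension of $F_A$ has two conclusions that no complete extension of $F_D$ has together.
3. Under rebut, if $\Pi$ is not reversible and $\Pi_1,\Pi_2$ are copies of it on disjoint atoms, then over $\Pi_1\cup\Pi_2$ some literal is justified but not warranted.

*Proof.* Let $W,l,q$ witness the violation, with $W$ finite. As $W$ and $l$ are consistent and $l$ conflicts with $q\in Cl(W)$, we have $l\notin Cl(W)$ and $q\notin Cl(\{l\})$. The atoms $u,g,s,t_1,t_2$ below are fresh.

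In (1) and (3), the presumptions $\Rightarrow u$ and $\Rightarrow\neg u$ defeat each other and have no other defeaters. So no argument using either of them belongs to a grounded extension.

(1) No literal of $Cl(\{l\})$ conflicts with a member of $W$. Let $\Delta$ consist of
$$\Rightarrow u,\qquad \Rightarrow\neg u,\qquad u\Rightarrow w\ \ (w\in W),\qquad W\Rightarrow g,\qquad \Rightarrow\neg g,\qquad \Rightarrow l .$$
Put $\Rightarrow l$ above all other rules and $\Rightarrow\neg g$ below all other rules.

In DeLP, every attacker of $\langle\{\Rightarrow l\},l\rangle$ uses a lower rule, so this argument is undefeated. Every argument for $g$ has a subargument for $q$, and is therefore defeated by it. Hence $\neg g$ is warranted.

In $F_A$, let $G$ derive each $w\in W$ from $u$ and then derive $g$. It is consistent and defeats $\Rightarrow\neg g$, but not conversely. Since $W\not\subseteq Cl(\{l\})$, every argument for $g$ uses $\Rightarrow u$. So all justified conclusions lie in $Cl(\{l\})\cup\{\neg g\}$. No literal of $Cl(\{l\})$ conflicts with $u$, $g$ or a member of $W$. Hence no justified argument defeats $G$, and $\neg g$ is not justified.

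(2) Here $l=-q$ and $q\notin W$. Take the rules $\Rightarrow w$ for $w\in W$, $\Rightarrow l$ and $W\Rightarrow g$, with no priorities. In $F_A$, consider these presumptions together with the argument for $g$ built from them. This set is conflict-free and closed under subarguments.

Every defeater of the set directly attacks a member. It uses a defeasible rule, since that member is consistent, and so the member defeats it in return. Thus the set is admissible, and some preferred extension concludes both $l$ and $g$. In DeLP, every argument for $l$ defeats every argument for $g$ on a subargument for $q$.

(3) Let $W_i,l_i,q_i$ be the witnesses in copy $i$, so $l_i=-q_i$. Let $\Delta$ consist of $\Rightarrow u$, $\Rightarrow\neg u$, the rule $l_1,l_2\Rightarrow g$, and, for $i=1,2$,
$$u\Rightarrow w\ \ (w\in W_i),\qquad \Rightarrow t_i,\qquad t_i\Rightarrow s,\qquad s\Rightarrow l_i .$$
For each $i$, put the rules $u\Rightarrow w$ with $w\in W_i$ below the other three displayed rules. There are no further priorities.

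Let $G$ be the ASPIC⁺ argument for $g$ that derives each $l_i$ through $t_i$. It is consistent and can be attacked only at $l_1$ and $l_2$. A consistent argument for $q_i$ cannot use $s\Rightarrow l_i$, so it uses some $u\Rightarrow w$ with $w\in W_i$. It is therefore weaker than the subargument of $G$ for $l_i$. So $G$ is undefeated and $g$ is justified.

A DeLP argument $D$ for $g$ contains both rules $s\Rightarrow l_i$. It also contains $\Rightarrow t_j$ and $t_j\Rightarrow s$ for some $j$. Let $i\neq j$, and let $N$ be an argument for $q_i$ using only $\Rightarrow u$ and rules $u\Rightarrow w$ with $w\in W_i$. No rule of $N$ is below $\Rightarrow t_j$, so $N$ defeats $D$ on
$$\langle\{\Rightarrow t_j;\ t_j\Rightarrow s;\ s\Rightarrow l_i\},\,l_i\rangle .$$
A defeater of $N$ concludes either $\neg u$ or $-w$ for some $w\in W_i$. In the second case it uses $\Rightarrow u$, because $-w\notin Cl(\{l_i\})$. So no defeater of $N$ is warranted, and $g$ is not warranted. ∎

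### 5.4 The characterisation

Say that $\Pi$ *guarantees* correspondence under a semantics if $F_A$ and $F_D$ correspond under it for every finite $\Delta$ and every monotone ordering.

**Theorem 8.**

1. For dlp-rebut, $\Pi$ guarantees grounded correspondence iff it is pairwise. It then guarantees correspondence under all four semantics.
2. For u-rebut, $\Pi$ guarantees grounded correspondence iff it is reversible. It guarantees correspondence under all four semantics iff it is inert.
3. For rebut, a reversible $\Pi$ guarantees correspondence under all four semantics. If $\Pi$ is not reversible, the union of two disjoint copies of $\Pi$ does not guarantee grounded correspondence.

*Proof.* The negative statements are Lemma 7. For the positive ones, map $\mathcal E^{F_A}$ to $\mathcal E^{F_D}$. By Lemma 6(2) these sets have the same conclusions. Both $A\in\mathcal E^{F_A}$ and $\delta(A)\in\mathcal E^{F_D}$ mean that $\rho(A)\in\mathcal E$.

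Under the weak condition, Lemmas 5 and 6(3) give grounded correspondence. Under the strong condition, Lemma 6(2) and 6(4) show that $\mathcal E\mapsto\mathcal E^F$ is a bijection of complete extensions. It preserves stability in both directions. It also preserves inclusion in both directions, since $\mathcal E$ is recovered monotonically from the conclusions of $\mathcal E^F$. So the preferred and stable extensions correspond as well. ∎

Closure under transposition does not rescue the statement of GPS. Let
$$\Pi=\{a,b\to e;\ \ a,\neg e\to\neg b;\ \ b,\neg e\to\neg a\},$$
and apply the construction of Lemma 7(1) with $W=\{a,b\}$ and $l=\neg e$. Every derivable literal has exactly one tree, and that tree is consistent. So this counterexample for u-rebut and dlp-rebut is both simplified and closed under transposition.

Neither standing assumption of Theorem 8 can simply be removed, even when $\Pi=\emptyset$:

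- Take $\Rightarrow a$, $\Rightarrow\neg a$, $\Rightarrow p$ and $a,\neg a\Rightarrow\neg p$, without preferences. Then $p$ is warranted, but it is not justified if inconsistent arguments are admitted.
- Take $\Rightarrow p$, $p\Rightarrow q$, $q\Rightarrow p$ and $\Rightarrow\neg p$. Use last link, with $\Rightarrow\neg p$ above $\Rightarrow p$ and below $q\Rightarrow p$. Then $\neg p$ is warranted, but the circular argument for $p$ prevents its justification.

For rebut, the condition on $\Pi$ can be exchanged for one on the ordering.

**Proposition 9.** Under rebut, $F_A$ and $F_D$ correspond under all four semantics, for any $\Pi$, in each of the following cases.

1. The ordering is empty.
2. The theory is simplified, the orderings coincide, and for a DeLP argument $Y$ ending with $r$, whether $X\prec Y$ depends only on $X$ and $r$, as with last link.

*Proof.* Say that $X$ *hits* $r$ if $c(X)$ is the complement of the head of $r$, and $X$ is weaker than no argument ending with $r$. By Lemma 1(2), $X$ defeats $Y$ iff it hits a rule of $\rho(Y)$.

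For $S\subseteq\Delta$, let $E_S=\{X:\rho(X)\subseteq S\}$, and let $h(S)$ be the set of rules hit by members of $E_S$. Let $d(S)$ be the set of rules $r$ such that every argument hitting $r$ uses a rule of $h(S)$.

If $X$ hits $r$ in one framework, some $X'$ with $\rho(X')\subseteq\rho(X)$ hits $r$ in the other. This follows from Lemma 1(1) in case 1, and from the surjectivity of $\delta$ in case 2. So $h$ and $d$ are the same in both frameworks.

A set $E$ defends exactly the arguments in $E_S$, where $S$ consists of the rules all of whose hitters $E$ defeats. Hence the sets that defend exactly their own members are the $E_S$ with $S=d(S)$, and $S$ is determined monotonically by $E_S$.

Such an $E_S$ is conflict-free iff $S\cap h(S)=\emptyset$, since a hitter of a rule in $d(S)$ is defeated by $E_S$. It is then stable iff $S\cup h(S)=\Delta$, since every rule outside $d(S)$ has a hitter that $E_S$ does not defeat. These conditions do not depend on the framework. By Lemma 1(1), neither do the conclusions of $E_S$. ∎

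## 6 Correspondence Results for Translated Rules

We now allow arbitrary theories. A *source* is a theory evaluated with one of the three attacks, either in DeLP or in ASPIC⁺. In ASPIC⁺, all arguments are now admitted, including inconsistent ones.

The ordering of a source is decided by a fixed algorithm in time $2^{\mathrm{poly}(N)}$, where $N$ is the size of the source, including any priority data. In ASPIC⁺, the algorithm sees only the *profiles* of the two arguments. A profile records the conclusion, the defeasible rules, the last defeasible rules, and whether the top rule is defeasible. This covers weakest link and last link. In DeLP it also covers generalised specificity, which quantifies over sets of literals.

**Definition 6 [Interdefinability].** Two frameworks are *interdefinable* if there is a bijection between their complete labellings under which each label on either side is a fixed expression in the labels on the other side. Expressions may use $0$, $1$, $t\mapsto1-t$, and minima and maxima of arbitrary sets.

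This relation is transitive. Such expressions send labels in $\{0,1\}$ to $\{0,1\}$. They also retain a value $0$ or $1$ when some inputs $\frac12$ are replaced by $0$ or $1$. So the bijection preserves stability and inclusion of extensions in both directions, and hence all four semantics.

**Lemma 10.** Every source is interdefinable with a framework $H$ on $\{0,1\}^n$, with $n\le\mathrm{poly}(N)$, whose defeat relation is decidable in time $\mathrm{poly}(N)$. For each literal $p$ there is a set $O_p$ of nodes, decidable in time $\mathrm{poly}(N)$, such that an extension of the source concludes $p$ iff the corresponding extension of $H$ meets $O_p$.

*Proof.* We first build a framework $H_0$ whose defeat relation is decidable in exponential time. All nodes will have names of polynomial length. Unused names are isolated nodes with constant label $1$.

*DeLP sources.* Take $H_0=F_D$, and let $O_p$ be the set of arguments for $p$. Being an argument is decidable in polynomial time, since minimality can be tested by deleting one rule at a time. Defeat is decided by enumerating subarguments.

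*ASPIC⁺ sources.* Let $M\le2^{\mathrm{poly}(N)}$ be the number of potential profiles. A *step* $\tau$ is either a fact, or a rule with an input profile concluding each of its antecedents. It determines a resulting profile $\pi(\tau)$. Say that a profile $\pi'$ *beats* $\pi$ if it directly attacks $\pi$ and is not weaker. The nodes of $H_0$ and their defeaters are:

| Node | Defeaters |
|---|---|
| $s_\pi$ | all $e_{\tau,M}$ such that $\pi(\tau)$ beats $\pi$ |
| $\bar s_\pi$ | $s_\pi$ |
| $e_{\tau,h}$, $1\le h\le M$ | $\bar s_{\pi(\tau)}$, and $m_{\pi',h-1}$ for each input $\pi'$ of $\tau$ |
| $m_{\pi,h}$, $1\le h\le M$ | all $e_{\tau,h}$ with $\pi(\tau)=\pi$ |
| $m_{\pi,0}$ | none |

We write a node for its label. Once the $s_\pi$ are given, the remaining equations are acyclic and determine all other labels. Let $\lambda_s(A)$ be the least $s_\pi$ over the profiles $\pi$ of subarguments of $A$.

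By induction on $h$, the value $1-m_{\pi,h}$ is the maximum of $\lambda_s$ over arguments with profile $\pi$ and at most $h$ nodes on each branch. If a profile repeats on a branch, replace the larger subargument by the smaller. This preserves the profiles above it and does not decrease $\lambda_s$. So $h=M$ accounts for all arguments, and the equations for the $s_\pi$ read
$$s_\pi=1-\max\{\lambda_s(B):\text{the profile of }B\text{ beats }\pi\}.\tag{1}$$

Taking minima over subarguments in (1) shows that $\lambda_s$ is a complete labelling. Conversely, given a complete $\lambda$, define $s$ by (1) with $\lambda$ in place of $\lambda_s$. Completeness then gives $\lambda_s=\lambda$. These maps are mutually inverse and have the form required by Definition 6. Let $O_p$ consist of the $e_{\tau,M}$ for which $\pi(\tau)$ concludes $p$.

*Polynomial-time defeat.* Consider a one-tape machine deciding whether $x$ defeats $y$ in $H_0$, and record its state with the scanned symbol. The statement "cell $j$ holds symbol $a$ at time $t$" is a constant for $t=0$. For $t>0$ it is a fixed Boolean function of such statements about three cells at time $t-1$.

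In an acyclic framework each node computes the NOR of its defeaters. So these computations, for all $x$ and $y$, form an acyclic framework with polynomial-length names and polynomial-time defeat. It has nodes $z_{xy}$ labelled $0$ if $x$ defeats $y$ in $H_0$, and $1$ otherwise.

Let $H$ consist of this framework, the nodes of $H_0$ without their old defeats, and new nodes $\bar x$ and $f_{xy}$. Let $x$ defeat $\bar x$, let $\bar x$ and $z_{xy}$ defeat $f_{xy}$, and let $f_{xy}$ defeat $y$. Then $f_{xy}$ has the label of $x$ if $x$ defeats $y$ in $H_0$, and label $0$ otherwise. The old nodes thus satisfy exactly their old equations, and they determine all new labels. ∎

**Lemma 11.** From the source one can compute in polynomial time a simplified theory $\mathcal T$, with a strict partial order on its defeasible rules, such that under rebut and weakest link:

1. $\delta$ is an isomorphism between the ASPIC⁺ and DeLP frameworks of $\mathcal T$;
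2. these frameworks are interdefinable with $H$;
3. a literal $p$ of the source is concluded iff a node of $O_p$ has label $1$, and each $x\in O_p$ always has the label of a fixed argument of $\mathcal T$ for $p$.

*Proof.* The idea is that arguments spell out bit strings, while weakest-link comparisons test those strings.

*Blocks.* Indices $i\in\{0,1,2\}$ are taken modulo 3. Let $x^0,x^1,x^2$ be disjoint vectors of $n$ Boolean variables. There is a *block* $k$ for each of $0,1,2$ and for each literal $p$ of the source. Put $i(k)=k$ for $k\in\{0,1,2\}$, and $i(p)=0$.

Block $k$ has a CNF formula $\varphi_k$ in $x^{i(k)}$ and a set $V_k$ of private variables. For $i\in\{0,1,2\}$, the set $V_i$ includes an $n$-vector $y^i$. By Cook's construction we can compute these formulas so that:

- values of $x^0,y^0$ extend to a model of $\varphi_0$ iff $x^0$ defeats $y^0$ in $H$;
- $\varphi_1$ and $\varphi_2$ express $x^1=y^1$ and $x^2=y^2$;
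- a value of $x^0$ extends to a model of $\varphi_p$ iff it lies in $O_p$.

Clauses are nonempty and repeat no variable. Clauses of different blocks count as different.

*Rules.* There are no facts, and all atoms other than those of the source are fresh. Put $t_i=\neg a_{i+1}$ and $t_p=p$. The rules are:

- for each variable $v$ and $\varepsilon\in\{0,1\}$, a presumption $\Rightarrow v_\varepsilon$, named $[v{=}\varepsilon]$, and the strict rule $v_\varepsilon\to v$;
- $\alpha_i:\ x^i_1,\dots,x^i_n\Rightarrow a_i$;
- $\beta_k:\ a_{i(k)},V_k\Rightarrow b_k$, and the strict rule $b_k\to t_k$;
- for each clause $\gamma$ of $\varphi_k$, a presumption $\Rightarrow w_{\gamma,v}$ for each variable $v$ of $\gamma$, and a strict rule from all these $w_{\gamma,v}$ to $\neg b_k$.

Call $\Rightarrow w_{\gamma,v}$ a *test* of block $k$. It *seeks* the presumption $[v{=}\varepsilon]$ that falsifies the literal of $v$ in $\gamma$.

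*Priorities.* Let $\mathbf A_i$ consist of $\alpha_i$ and the presumptions for $x^i$. Let $\mathbf B_k$ consist of $\mathbf A_{i(k)}$, $\beta_k$ and the presumptions $[v{=}\varepsilon]$ with $v\in V_k$.

- The rule $[y^i_j{=}\varepsilon]$ is below every rule of $\mathbf A_{i+1}$ except $[x^{i+1}_j{=}\varepsilon]$.
- A test of block $k$ is below every rule of $\mathbf B_k$ except the one it seeks. If $k\in\{0,1,2\}$, it is also below all of $\mathbf A_{k+1}$.

A chain $r<r'<r''$ must consist of a test of some block $i$, a presumption for $y^i$, and a rule of $\mathbf A_{i+1}$. In that case $r<r''$. So $<$ is a strict partial order.

*Arguments.* Apart from the presumptions and their continuations by $v_\varepsilon\to v$, the arguments are:

- $A_i(x)$ for $a_i$, one for each $x\in\{0,1\}^n$;
- $B_k(x,\nu)$ for $b_k$, built from $A_{i(k)}(x)$ and an assignment $\nu$ to $V_k$;
- its continuation $B_k^+(x,\nu)$ for $t_k$;
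- $N_\gamma$ for $\neg b_k$, one for each clause $\gamma$ of $\varphi_k$.

Each is consistent, and distinct arguments for the same literal have incomparable rule sets. So $\mathcal T$ is simplified and $\delta$ is a bijection.

An argument $X$ uses at most one value of each variable. So for each $r\in\rho(X)$, the argument $\delta(X)$ has exactly one subargument ending with $r$, namely the image of the subtree of $X$ ending with $r$. Hence $\delta$ preserves and reflects defeat, which proves (1).

*Defeats.* The only direct attacks are by $N_\gamma$ on $B_k(x,\nu)$, for $\gamma$ a clause of $\varphi_k$, and by $B_i^+(x,\nu)$ on $A_{i+1}(x')$.

A test of block $k$ is below all rules of $B_k(x,\nu)$ iff the presumption it seeks is absent. So $N_\gamma$ defeats $B_k(x,\nu)$ iff $(x,\nu)$ falsifies $\gamma$.

The only rules of $B_i^+(x,\nu)$ that are below any rule are its presumptions $[y^i_j{=}\varepsilon]$. Such a rule is below all rules of $A_{i+1}(x')$ iff $x'_j\neq\varepsilon$. So this attack succeeds iff $\nu(y^i)=x'$.

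*Labels.* The presumptions, their continuations by $v_\varepsilon\to v$, and the $N_\gamma$ are undefeated. So $B_k(x,\nu)$ and $B_k^+(x,\nu)$ have label $0$ if $(x,\nu)$ falsifies $\varphi_k$. Otherwise they have the same defeaters, and hence the same label, as $A_{i(k)}(x)$. The remaining equations are
$$\begin{aligned}
\lambda(A_1(y))&=1-\max\{\lambda(A_0(x)):x\text{ defeats }y\text{ in }H\},\\
\lambda(A_2(y))&=1-\lambda(A_1(y)),\\
\lambda(A_0(y))&=1-\lambda(A_2(y)).
\end{aligned}$$
They hold iff $x\mapsto\lambda(A_0(x))$ is a complete labelling of $H$, $\lambda(A_1(y))=\lambda(A_0(y))$, and $\lambda(A_2(y))=1-\lambda(A_0(y))$. This proves (2).

The arguments for $p$ are the $B_p^+(x,\nu)$. Those satisfying $\varphi_p$ carry the labels of the nodes $x\in O_p$, and the others have label $0$. This proves (3). ∎

**Theorem 12.** Fix one of the three attacks and an exponential-time ordering algorithm, which in ASPIC⁺ sees only profiles. Every finite ground DeLP program, and every finite ground ASPIC⁺ theory, can be translated in polynomial time into a simplified theory $\mathcal T$ with rebut and weakest link such that:

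1. the DeLP and ASPIC⁺ frameworks of $\mathcal T$ are isomorphic;
2. under each of the four semantics, the extensions of the source and of $\mathcal T$ are in bijection, and corresponding extensions conclude the same literals of the source language;
3. for a DeLP source, each argument has a counterpart in $\mathcal T$ with the same conclusion, which belongs to exactly the corresponding extensions.

*Proof.* Combine Lemmas 10 and 11 with the remarks after Definition 6. For (3), a DeLP argument for $p$ is itself a node of $O_p$. ∎

Reading $\mathcal T$ as an ASPIC⁺ theory translates DeLP into ASPIC⁺, and reading it as a program gives the opposite translation. The theory $\mathcal T$ is not closed under transposition and may justify complementary auxiliary literals. We therefore do not claim that it satisfies the rationality postulates of Caminada and Amgoud (2007).

## 7 Conclusion

Minimality and consistency do not make DeLP and ASPIC⁺ agree, because the two formalisms have different subarguments. For consistent arguments and monotone orderings, minimality can be dropped, and agreement is governed by the strict knowledge as described in Theorem 8. With auxiliary atoms and weakest-link priorities, Theorem 12 removes both assumptions for the orderings it covers. By Proposition 4, last-link priorities cannot serve this purpose unless P = NP.

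Two questions remain open. For restricted rebut, our necessity result uses two copies of the strict knowledge, and we have not characterised a single copy. We also do not know for which sources the target of the translation can be made to satisfy the rationality postulates.
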